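# How Far out of the "Box"? The Price of Asynchrony on Every Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax regret of asynchronous online optimization for every compact convex constraint set and every symmetric convex family of gradient distributions. It is the sum of the serial minimax regret and the regret of a delayed game played with the *mean* gradients alone. The bound is attained by TWINDA, a lock-free dual-averaging algorithm with one regularizer for each term. We draw three consequences. (a) We characterize the constraint sets on which sparsity yields a linear speed-up over the best serial algorithm. With the same sparse data, the speed-up stops at order $d$ processes on the simplex, at order $\sqrt d$ on the nuclear-norm ball, and at a constant under monotonicity constraints. (b) For linear prediction, sparsity is unnecessary. With Gaussian features, the largest linear speed-up on any convex set is its Dvoretzky dimension, and an explicit algorithm, GROUNDHOG, achieves it. (c) On large Cartesian powers of any constraint set, the delay term is unavoidable even in stochastic optimization of a fixed objective.

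## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $f$ and $\phi$ be convex. Stochastic gradient methods solve

$$\min_{x\in\mathcal X}\; f(x)+\phi(x),\tag{1}$$

as well as its online version, in which $f$ changes over time. In a lock-free implementation, up to $\tau$ iterations overlap, so each may miss the updates of its predecessors. A *linear speed-up* means that this increases the error after $T$ iterations by only a constant factor.

Since Hogwild! [14], such speed-ups have been explained by sparsity: each gradient coordinate is non-zero with probability at most $p$. For box-shaped $\mathcal X$, Duchi et al. [5] showed that asynchronous dual averaging attains the serial minimax rate when $p\tau=O(1)$. Joulani, György and Szepesvári [7] removed the box. Their algorithms, ASYNCADA and HEDGEHOG, retain their serial guarantees on arbitrary convex sets and on the simplex, respectively, when $p\tau^2=O(1)$. This leaves three questions.

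First, outside the box, the comparison is with a serial *upper bound*, which may be far from the best serial rate for the data at hand. On which sets does sparsity give a speed-up over the best serial algorithm?

Second, sparsity refers to coordinates, and a generic convex set has no preferred coordinates. What property of the data and the constraints determines the speed-up?

Third, ASYNCADA and HEDGEHOG use two particular regularizers. Can their architecture be made optimal on every constraint set?

### 1.1 Contributions

We answer all three questions. Let $V_\tau(T)$ be the minimax regret with overlap $\tau$, and let $\mathcal M$ be the set of possible mean gradients. Let $\mathcal R_n(\mathcal M)$ be the sequential Rademacher complexity of an $n$-round game on $\mathcal X$ with gradients in $\mathcal M$. Our main result, Theorem 3, is

$$V_\tau(T)\;\asymp\;V_1(T)+\tau\,\mathcal R_{T/\tau}(\mathcal M).\tag{2}$$

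The constants are universal, and no norm, smoothness or symmetry of $\mathcal X$ is assumed.

For sparse data, (2) gives a number $\rho(\mathcal X)$, between $1$ and $O(\sqrt d)$, such that the sharp condition for a linear speed-up is $p\tau\rho(\mathcal X)^2=O(1)$ (Theorem 7). We give a geometric formula for $\rho$ that is accurate to a factor $O(\log\log d)$. Table 1 shows how strongly the answer depends on the constraints.

| Constraint set in $\mathbb R^d$ | $V_1(T)/\sqrt T$ | Largest $\tau$ with linear speed-up |
|---|---|---|
| Cube $[-1,1]^d$ | $\sqrt d$ | $d$ |
| Euclidean ball | $1$ | $d$ |
| Simplex | $\sqrt{\log (d)/d}$ | $d$ |
| $\ell_{1,\infty}$ ball, $2^k$ groups of size $k$ | $\log (d)/\sqrt d$ | $d/\log d$ |
| Nuclear-norm ball of square matrices | $d^{-1/4}$ | $\sqrt d$ |
| Monotone vectors in $[0,1]^d$ | $1$ | $1$ |

Table 1: Orders of magnitude for large $T$, when each gradient has one uniformly random non-zero coordinate of size at most one. In every row, $p=1/d$.

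**Earlier work.** For worst-case gradients, Weinberger and Ordentlich [20] showed that delay multiplies the work by $\tau$. This is the case of (2) in which every possible gradient is also a possible mean. In Euclidean problems, it is known that noise can hide the cost of delay [2, 3, 18], and that the spectrum of the data governs mini-batch speed-ups [19]. Recent work treats irregular delays [9, 15] and non-Euclidean norms [16]. These results concern classes described by norm bounds. To our knowledge, none identifies the cost of asynchrony for each constraint set and data model.

We build on the perturbed-state analysis and the over-estimated clock of [7], on sequential complexities for constrained adversaries [13], and on the universality of regularized methods in the serial setting [17, 6].

Sections 2 and 3 describe the setting and the serial theory. Section 4 gives the generic analysis, and Sections 5 and 6 present the algorithms. Section 7 treats sparse data, and Section 8 concludes. All proofs are in the appendices.

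### 1.2 Notation and definitions

We write $[n]=\{1,\dots,n\}$, and $v^{(j)}$ for the $j$-th coordinate of $v$. Absolute values, inequalities and the product $\odot$ act coordinatewise. The symbols $\epsilon,\epsilon_1,\epsilon_2,\dots$ denote independent uniform signs, and $\gamma$ is a standard Gaussian vector. The relations $\lesssim$ and $\asymp$ hide universal constants only. The support function of $\mathcal X$ is $h(z)=\max_{x\in\mathcal X}\langle z,x\rangle$.

A *regularizer* is a bounded, lower semicontinuous, convex function $r:\mathcal X\to\mathbb R$. We put $\operatorname{osc}(r)=\sup r-\inf r$ and

$$r^*(z)=\max_{x\in\mathcal X}\{\langle z,x\rangle-r(x)\},\qquad \Delta_r(z,v)=r^*(z+v)+r^*(z-v)-2r^*(z).$$

The function $\Delta_r(z,\cdot)$ is convex, even and non-negative, and it vanishes at zero. Ties are always broken by a fixed measurable rule.

## 2 Problem setting: online optimization under a data model

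A *data model* $\mathcal P$ is a non-empty family of probability laws on $\mathbb R^d$ with uniformly bounded first moments. We require it to be closed under finite mixtures and under $g\mapsto-g$. Its *mean set*

$$\mathcal M=\{\mathbb E_{g\sim\nu}\,g:\nu\in\mathcal P\}$$

is bounded, convex and symmetric. The assumptions of [7], a second-moment bound together with $\mathbb P(g^{(j)}\ne0)\le p$, define one such model. Two finer models describe a given data distribution through a square-integrable random vector $a$.

- **Sparse data.** For $a\ge0$, the model $\mathrm{Sp}(a)$ contains the laws of all $g$ that can be coupled with $a$ so that $|g|\le a$. Here $\mathcal M=[-\mathbb Ea,\mathbb Ea]$. The model is *$p$-sparse* if $\mathbb P(a^{(j)}\neq0)\le p$ for all $j$.
- **Linear prediction.** The model $\mathrm{Lin}(a)$ contains the laws of $sa$, where $s\in[-1,1]$ is coupled with $a$ arbitrarily. It covers every convex 1-Lipschitz loss of the prediction $\langle a,x\rangle$, with i.i.d. features and adversarial labels.

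**Regret.** In iteration $t$, the algorithm picks $x_t\in\mathcal X$. An adversary, who knows the history $\mathcal F_{t-1}$ including $x_t$, picks a law in $\mathcal P$, and $g_t$ is drawn from it. For a known convex $\phi:\mathbb R^d\to\mathbb R$, let

$$R_T=\max_{x\in\mathcal X}\sum_{t=1}^T\big(\langle g_t,x_t-x\rangle+\phi(x_t)-\phi(x)\big).$$

This is the regret for linear losses, and it bounds the regret for convex losses with subgradients $g_t$. If $\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial f(x_t)$, the average iterate solves (1) with expected error at most $\mathbb ER_T/T$.

**Asynchrony.** *Overlap* $\tau$ means that iteration $t$ is only guaranteed to see iterations $s\le t-\tau$. We let $V_\tau(T)$ be the minimax value of $\mathbb ER_T$, with $\phi=0$, over all randomized algorithms using this information. Thus $V_1$ is the serial value. Throughout, $T=n\tau$ for an integer $n$. Our lower bounds hold even when $\tau$ processes work in $n$ synchronous rounds and share everything between rounds.

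## 3 Preliminaries: optimal regularizers in the serial setting

For a family $\mathcal Q$ of laws with uniformly bounded first moments, define

$$(\mathsf P_{\mathcal Q}\psi)(z)=\sup_{\nu\in\mathcal Q}\mathbb E_{g\sim\nu,\,\epsilon}\,\psi(z+\epsilon g),\qquad \mathcal R_k(\mathcal Q)=(\mathsf P_{\mathcal Q}^kh)(0).$$

By dynamic programming, $\mathcal R_k(\mathcal Q)$ is the supremum of $\mathbb E\,h(\sum_{t\le k}\epsilon_tg_t)$ over adaptive choices of the laws of the $g_t$. It is non-decreasing in $k$, and scaling all gradients by $\lambda>0$ gives $\mathcal R_k(\lambda\mathcal Q)=\lambda\mathcal R_k(\mathcal Q)$. We identify a set of vectors, such as $\mathcal M$, with the family of its point masses.

**Definition 1.** A regularizer $r$ is *$(\mathcal Q,\alpha)$-stable* if $\mathbb E_{g\sim\nu}\Delta_r(z,g)\le\alpha$ for all $z\in\mathbb R^d$ and $\nu\in\mathcal Q$.

The next result is a fixed-horizon, distributional form of the universality theorems of [17, 6].

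**Theorem 1.** *For every $\mathcal Q$ and $k\ge1$, there is a regularizer that has oscillation at most $\mathcal R_k(\mathcal Q)$ and is $(\mathcal Q,2\mathcal R_k(\mathcal Q)/k)$-stable. Moreover,*

$$\mathcal R_T(\mathcal P)\le V_1(T)\le3\mathcal R_T(\mathcal P).$$

Different stability requirements can be met at once by adding regularizers.

**Lemma 1.** *If $r$ is $(\mathcal Q,\alpha)$-stable, then so is $r+q$ for every regularizer $q$.*

## 4 Splitting the perturbation: noise and drift

Let $z_t=-\sum_{s\le t}g_s$, with $g_s=0$ for $s\le0$. A lock-free read of this vector returns

$$\hat z_{t-1}=z_{t-\tau}-\sum_{t-\tau<s<t}I_{t,s}\,g_s,$$

where the diagonal 0–1 matrix $I_{t,s}$ records which coordinates of update $s$ were seen. We study the iterates

$$x_t\in\arg\max_{x\in\mathcal X}\;\langle\hat z_{t-1},x\rangle-(t+2\tau)\phi(x)-r(x).\tag{3}$$

**Assumption 1.** The matrices $I_{t,s}$ are fixed in advance. Each is either zero or maps every law in $\mathcal P$ to a law in $\mathcal P$.

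The second condition allows arbitrary inconsistent reads in $\mathrm{Sp}(a)$ and in the model of [7]. Remark 1 removes the assumption altogether.

The missing updates consist of a martingale, the *noise*, and a sum of conditional means, the *drift*. The following theorem charges for them separately.

**Theorem 2.** *Let $r$ be both $(4\mathcal P,\alpha)$-stable and $(4\tau\mathcal M,\tau\beta)$-stable. Under Assumption 1, the iterates (3) satisfy*

$$\mathbb ER_T\le\operatorname{osc}(r)+T\left(\tfrac54\alpha+\beta\right).$$

**Remark 1** (Arbitrary schedulers). Suppose only that iteration $s$ finishes before iteration $s+\tau$ starts. The scheduler may inspect the gradients. Let each iteration take its index first, and give each block of $\tau$ consecutive iterations its own shared accumulator. An iteration in block $k$ writes to accumulator $k$ and uses the sum of accumulators $1,\dots,k-2$, which are complete. No process locks or waits. The value read is exactly $z_{(k-2)\tau}$, so Assumption 1 holds with overlap $2\tau$ for every data model. All our upper bounds therefore hold in this setting, with different constants.

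## 5 TWINDA: dual averaging with two regularizers

Apply Theorem 1 to $4\mathcal P$ with horizon $T$ to obtain $r_{\rm noise}$. Apply it to $4\tau\mathcal M$ with horizon $n$ to obtain $r_{\rm drift}$. TWINDA uses their sum in the architecture of [7].

---
**Algorithm 1:** TWINDA

Shared variables: $z\leftarrow0$ and $t\leftarrow0$. Each process repeats:

1. Read $z$ without locking, obtaining $\hat z$.
2. Atomically increment and read $t$. This is unnecessary if $\phi=0$.
3. Compute $x_t$ by (3), with $r=r_{\rm noise}+r_{\rm drift}$.
4. Obtain $g_t$.
5. For each $j$ with $g_t^{(j)}\ne0$, atomically subtract $g_t^{(j)}$ from $z^{(j)}$.
---

**Theorem 3** (The price of asynchrony). *For every compact convex $\mathcal X$, every data model $\mathcal P$ and every $T=n\tau$,*

$$\max\{\mathcal R_T(\mathcal P),\ \tau\mathcal R_n(\mathcal M)\}\;\le\;V_\tau(T)\;\le\;14\,\mathcal R_T(\mathcal P)+12\,\tau\mathcal R_n(\mathcal M).$$

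*Under Assumption 1,* TWINDA *attains the upper bound for every convex $\phi$.*

**Remark 2.** Together with Theorem 1, this proves (2). A linear speed-up is possible if and only if $\tau\mathcal R_n(\mathcal M)=O(V_1(T))$. In particular, locks and barriers can improve on lock-free dual averaging by at most a constant factor.

### 5.1 Stochastic optimization

The lower bound in Theorem 3 uses losses that change over time. A fixed objective is just as hard once there are enough dimensions in which to hide these changes.

Consider $\mathcal X^m$ with gradients $m^{-1}(g^1,\dots,g^m)$, where each $g^l$ has a law in $\mathcal P$. This model has the same sparsity as $\mathcal P$. Let $\mathrm{Err}^{(m)}_\tau(T)$ be the minimax expected error in minimizing a fixed convex function on $\mathcal X^m$, given an unbiased subgradient oracle of this form. The algorithm makes $T$ queries in $\mathcal X^m$ with overlap $\tau$, and its output may depend on all the answers.

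**Theorem 4.** *For every $\mathcal X$, $\mathcal P$ and $T=n\tau$:*

*(i) $T\cdot\mathrm{Err}^{(m)}_\tau(T)\lesssim V_\tau(T)$ for all $m$.*

*(ii) $T\cdot\mathrm{Err}^{(m)}_\tau(T)\ge\tau\mathcal R_n(\mathcal M)/8$ for all sufficiently large $m$.*

*(iii) If $\mathcal P=\mathrm{Lin}(a)$, $a$ has finite support and $T\ge T_0(\mathcal X,a)$, then $T\cdot\mathrm{Err}^{(m)}_\tau(T)\asymp V_\tau(T)$ for all sufficiently large $m$.*

By (i) with $\tau=1$ and (ii), every failure of linear speed-up in the online problem is also a failure in stochastic optimization on a power of the same set.

## 6 GROUNDHOG: linear speed-ups without sparsity

For $\mathrm{Lin}(a)$, there is an explicit algorithm. Let $a_1,a_2,\dots$ be independent copies of $a$, and define

$$\mathrm{Rad}_T=\mathbb E\,h\Big(\sum_{i\le T}\epsilon_ia_i\Big),\qquad D_k=\max_{x,x'\in\mathcal X}\big(\mathbb E|\langle a,x-x'\rangle|^k\big)^{1/k}\quad(k=1,2).$$

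Assume $D_2>0$ and $\phi=0$. Write $\|x\|_a^2=\mathbb E\langle a,x\rangle^2$, fix $x_0\in\mathcal X$, and set $\eta=D_2/\sqrt{32\tau T}$. GROUNDHOG controls the noise by replaying random data, as in the random playout of [12]. It controls the drift with a quadratic regularizer.

---
**Algorithm 2:** GROUNDHOG

Run Algorithm 1, replacing Line 3 by the average of $n$ independent repetitions of the following:

1. Draw $K$ uniformly from $\{0,\dots,T-1\}$, and draw $Z=4\sum_{i\le K}\epsilon_ia_i$.
2. Return $\arg\max_{x\in\mathcal X}\;\langle\hat z+Z,x\rangle-\|x-x_0\|_a^2/(2\eta)$.
---

**Theorem 5.** *For every $\mathcal X$ and $\mathcal P=\mathrm{Lin}(a)$,*

$$\max\big\{\mathrm{Rad}_T,\ D_1\sqrt{\tau T/8}\big\}\le V_\tau(T)\le14\,\mathrm{Rad}_T+7D_2\sqrt{\tau T}.$$

*Under Assumption 1,* GROUNDHOG *attains the upper bound.*

The delay multiplies only the diameter of the set. For Gaussian features, $\mathrm{Rad}_T=\sqrt T\,\mathbb Eh(\gamma)$ and $D_1=\sqrt{2/\pi}\,D_2$, which gives the following.

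**Corollary 1.** *If $a$ is standard Gaussian, then for every compact convex $\mathcal X$,*

$$V_\tau(T)\asymp\sqrt T\,\big(\mathbb Eh(\gamma)+\sqrt\tau\,\operatorname{diam}_2\mathcal X\big).$$

*The largest linear speed-up is therefore of the order of the Dvoretzky dimension $(\mathbb Eh(\gamma)/\operatorname{diam}_2\mathcal X)^2$.*

**Remark 3.** On the simplex, the regret is of order $\sqrt{T(\log d+\tau)}$, although the gradients are fully dense. For worst-case bounded gradients, $\log d$ and $\tau$ multiply. Similarly, let $\mathcal X$ be the convex hull of a binary class on $[d]$ with VC dimension $v$, and let $a$ be a random standard basis vector. Then $D_2\le1$, and the classical bound $\mathrm{Rad}_T\lesssim\sqrt{vT}$ gives regret $O(\sqrt{T(v+\tau)})$.

## 7 Sparse data: which constraint sets admit a linear speed-up?

We first evaluate the drift term. In both $\mathrm{Sp}(a)$ and $\mathrm{Lin}(a)$, the mean set has the form

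$$\mathcal M=\Big\{\int s(c)\,c\,d\mu(c):|s|\le1\Big\}.\tag{4}$$

For $\mathrm{Lin}(a)$, the measure $\mu$ is the law of $a$. For $\mathrm{Sp}(a)$, it places unit mass at each vector $(\mathbb Ea^{(j)})e_j$. Define

$$\omega_M=\frac1M\max_{x^1,\dots,x^M\in\mathcal X}\int\Big(\max_i\langle c,x^i\rangle-\min_i\langle c,x^i\rangle\Big)d\mu(c).$$

Then $D_1=2\omega_2$ is the diameter of $\mathcal X$ in $L_1(\mu)$. In general, $\omega_M$ measures how well $M$ points of $\mathcal X$ can stand out on disjoint parts of the data.

**Theorem 6.** *Let $\mathcal M$ be given by (4), and let $\Lambda_n=\max_{2\le M\le2^n}\omega_M\sqrt{\log M}$. Then*

$$\Lambda_n\;\lesssim\;\frac{\mathcal R_n(\mathcal M)}{\sqrt n}\;\lesssim\;\min\Big\{\Lambda_n\log\log(16d),\ D_1\sqrt{\log(2d)}\Big\}.$$

Now suppose that $\mathcal X$ is not a single point. For $v\in\mathbb R^d_+$, put

$$A(v)=\limsup_{n\to\infty}\frac{\mathcal R_n([-v,v])}{\sqrt n},\qquad W(v)=\mathbb Eh(v\odot\gamma),\qquad \rho(\mathcal X)=\sup_{v:\,W(v)>0}\frac{A(v)}{W(v)}.$$

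The ratio compares coordinates that may move together with coordinates that move independently. Theorem 6 evaluates $A(v)$, and hence $\rho$, within a factor $O(\log\log d)$.

Define the *long-run price* of overlap $\tau$ as $\pi_\tau=\limsup_nV_\tau(n\tau)/V_1(n\tau)$. We exclude trivial models in which $V_1\equiv0$.

**Theorem 7** (Characterization). *For every $\mathcal X$, $p$ and $\tau$, every $p$-sparse model $\mathrm{Sp}(a)$ satisfies*

$$\pi_\tau\le14+12\,\rho(\mathcal X)\sqrt{p\tau}.$$

*Conversely, for every $p\le1/d$, the supremum of $\pi_\tau$ over these models is at least*

$$\max\big\{1,\ \tfrac13\rho(\mathcal X)\sqrt{p\tau}\big\}.$$

Thus $p\tau=O(1)$ guarantees a long-run linear speed-up on a family of constraint sets if and only if $\rho$ is bounded on that family.

**Proposition 1.** *Every $\mathcal X$ has $1\le\rho(\mathcal X)\lesssim\sqrt d$. In addition:*

*(i) If $\mathcal X$ is a polytope whose adjacent vertices differ in at most $k$ coordinates, then $\rho(\mathcal X)\le\sqrt{2k}$.*

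*(ii) The Euclidean ball has $\rho\le\sqrt{\pi/2}$.*

*(iii) If $\mathcal X$ is invariant under coordinate sign changes, then $\rho(\mathcal X)\lesssim\sqrt{\log(2d)}$. This order is attained.*

*(iv) The entries of Table 1 hold.*

**Remark 4.** Boxes have $k=1$. The simplex, the $\ell_1$ ball, the permutahedron and all matroid base polytopes have $k\le2$, so they parallelize as well as a box. Under monotonicity constraints, samples with disjoint supports act on the same few directions, and sparsity is of no help. This is consistent with [7], where the benchmark is a serial upper bound.

## 8 Conclusion, limitations, and open problems

The cost of asynchrony is determined by the mean gradients and the geometry of the constraints. It adds to the serial regret, and lock-free dual averaging pays no more than this cost.

Our algorithms are tuned using the data model, $T$ and $\tau$. The regularizers of TWINDA may be expensive to compute, and GROUNDHOG uses $n$ projections per iteration. The upper bound holds for every $\phi$ but does not exploit its curvature. Our optimization lower bound concerns Cartesian powers, and a fixed low-dimensional problem can be easier. It remains open to adapt to an unknown data model, and to find a geometric formula without the $\log\log d$ gap of Theorem 6.

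## A Proofs for the serial and perturbed analyses

Throughout the appendices, $u_t=-g_t$. Its conditional law also belongs to $\mathcal P$.

*Proof of Lemma 1.* Extend $r$ and $q$ by $+\infty$ outside $\mathcal X$. Their domains have the same relative interior. Hence, by [8, Theorem 16.4],

$$(r+q)^*(z)=\min_{z'}\{r^*(z')+q^*(z-z')\},$$

and the minimum is attained. Fix a minimizer $z'$. Using $z'\pm v$ as candidates at $z\pm v$ gives $\Delta_{r+q}(z,v)\le\Delta_r(z',v)$ for every $v$. Since $z'$ does not depend on $v$, we can take expectations. $\square$

**Lemma 2.** *Let $r_t=r+t\phi$ and $\tilde x_t\in\arg\max_{x\in\mathcal X}\{\langle z_{t-1},x\rangle-r_t(x)\}$. The regret of $(\tilde x_t)$ is at most $\operatorname{osc}(r)+\sum_t\Delta_{r_t}(z_{t-1},u_t)$.*

*Proof.* Since $\tilde x_t$ is a subgradient of $r_t^*$ at $z_{t-1}$,

$$\begin{aligned}r_t^*(z_t)&=2r_t^*(z_{t-1})-r_t^*(z_{t-1}-u_t)+\Delta_{r_t}(z_{t-1},u_t)\\&\le r_t^*(z_{t-1})+\langle u_t,\tilde x_t\rangle+\Delta_{r_t}(z_{t-1},u_t).\end{aligned}$$

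Also, $r_t^*(z_{t-1})\le r_{t-1}^*(z_{t-1})-\phi(\tilde x_t)$. Sum over $t$, and use $r_0^*(0)=-\inf r$ together with $r_T^*(z_T)\ge\langle z_T,x\rangle-T\phi(x)-\sup r$. $\square$

*Proof of Theorem 1.* Write $\mathsf P=\mathsf P_{\mathcal Q}$. Let $\mathcal C$ be the class of finite convex functions $\psi$ satisfying $\psi(z+y)\le\psi(z)+h(y)$ for all $z,y$. It contains $h$, it is preserved by $\mathsf P$, and $\mathsf P\psi\ge\psi$ on it. Therefore

$$h\le\mathsf P^ih\le\mathsf P^kh\le h+\mathcal R_k(\mathcal Q)\qquad(0\le i\le k).$$

Let $\Psi=\frac1k\sum_{i=0}^{k-1}\mathsf P^ih$. A supremum of averages is at most the average of the suprema, so

$$\mathsf P\Psi\le\frac1k\sum_{i=1}^{k}\mathsf P^ih=\Psi+\frac{\mathsf P^kh-h}{k}\le\Psi+\frac{\mathcal R_k(\mathcal Q)}k.\tag{5}$$

Let $r$ be the convex conjugate of $\Psi$. As $h\le\Psi\le h+\mathcal R_k(\mathcal Q)$, the function $r$ is infinite outside $\mathcal X$ and takes values in $[-\mathcal R_k(\mathcal Q),0]$ on $\mathcal X$. Thus $r$ is a regularizer with $r^*=\Psi$, and (5) is the claimed stability.

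Taking $\mathcal Q=\mathcal P$ and $k=T$, Lemma 2 gives $V_1(T)\le3\mathcal R_T(\mathcal P)$. For the lower bound, the adversary follows a nearly optimal strategy for $\mathcal R_T(\mathcal P)$, including its random signs. The symmetrized laws belong to $\mathcal P$. Then $\mathbb E\langle g_t,x_t\rangle=0$ for every algorithm, and $\mathbb ER_T=\mathbb Eh(z_T)$ is arbitrarily close to $\mathcal R_T(\mathcal P)$. $\square$

*Proof of Theorem 2.* By Lemma 1, every $r_t$ has both stability properties. By convexity, $\mathbb E\Delta_{r_t}(z_{t-1},u_t)\le\alpha/4$. Lemma 2 therefore bounds the expected regret of $(\tilde x_t)$ by $\operatorname{osc}(r)+T\alpha/4$.

Put $b_t=\mathbb E[u_t\mid\mathcal F_{t-1}]\in\mathcal M$. Both $x_t$ and $\tilde x_t$ are $\mathcal F_{t-1}$-measurable, so it remains to prove

$$\mathbb E\big[\langle b_t,\tilde x_t-x_t\rangle+\phi(x_t)-\phi(\tilde x_t)\big]\le\alpha+\beta.\tag{6}$$

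Fix $t$. Let $q=r_{t+\tau}$ and $y=z_{t-\tau}$, and let $x^\circ$ maximize $\langle y,\cdot\rangle-q$. Define the convex function

$$B(e)=q^*(y+e)-q^*(y)-\langle e,x^\circ\rangle.$$

It satisfies $0\le B(e)\le B(e)+B(-e)=\Delta_q(y,e)$.

Suppose that $x$ maximizes $\langle y+e,\cdot\rangle-q-\theta\phi$ for some real $\theta$. Comparing $x$ with $x^\circ$ gives, for every $v$,

$$\begin{aligned}\theta(\phi(x)-\phi(x^\circ))+\langle v,x-x^\circ\rangle&\le\langle y+e+v,x-x^\circ\rangle-q(x)+q(x^\circ)\\&\le B(e+v).\end{aligned}$$

Apply this to $x_t$ with $(\theta,v)=(\tau,-\tau b_t)$, and to $\tilde x_t$ with $(\theta,v)=(-\tau,\tau b_t)$. Adding the results shows that $\tau$ times the quantity inside the expectation in (6) is at most

$$B(\hat z_{t-1}-y-\tau b_t)+B(z_{t-1}-y+\tau b_t).\tag{7}$$

Each argument in (7) has the form $\sum_{t-\tau<s<t}I_su_s\pm\tau b_t$, with matrices $I_s$ as in Assumption 1. We can write it as $Y+2\tau b$, where

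$$Y=\sum_{t-\tau<s<t}I_s(u_s-b_s),\qquad b\in\mathcal M.$$

Indeed, each $I_sb_s$ lies in $\mathcal M$, which is convex and symmetric. Convexity and the second stability property give

$$B(Y+2\tau b)\le\tfrac12B(2Y)+\tfrac12B(4\tau b)\le\tfrac12B(2Y)+\tfrac12\tau\beta.$$

To bound the noise, fix $z$ and let $g$ have a law in $\mathcal P$. Put $\zeta=2(g-\mathbb Eg)$. Jensen's inequality gives $\mathbb Eq^*(z-\zeta)\ge q^*(z)$, and hence

$$\mathbb Eq^*(z+\zeta)-q^*(z)\le\mathbb E\Delta_q(z,\zeta)\le\tfrac12\mathbb E\Delta_q(z,4g)+\tfrac12\Delta_q(z,4\mathbb Eg)\le\alpha.$$

Apply this conditionally to each martingale increment of $2Y$. Since $y$ and $x^\circ$ are determined before these increments,

$$\mathbb EB(2Y)=\mathbb E[q^*(y+2Y)-q^*(y)]\le\tau\alpha.$$

Each term of (7) thus has expectation at most $\tau(\alpha+\beta)/2$, which proves (6). $\square$

## B Proofs for TWINDA and the lower bounds

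*Proof of Theorem 3.* By Theorem 1 and Lemma 1, the regularizer $r_{\rm noise}+r_{\rm drift}$ satisfies the hypotheses of Theorem 2 with

$$\alpha=\frac{8\mathcal R_T(\mathcal P)}T,\qquad\beta=\frac{8\mathcal R_n(\mathcal M)}n,\qquad\operatorname{osc}(r)\le4\mathcal R_T(\mathcal P)+4\tau\mathcal R_n(\mathcal M).$$

This gives the bound for TWINDA. Taking all $I_{t,s}=0$ gives the upper bound on $V_\tau$.

The first lower bound follows from $V_\tau\ge V_1$. For the second, we use blocks, as in [20]. Take any vectors $b_k=b_k(\epsilon_1,\dots,\epsilon_{k-1})\in\mathcal M$ for $k\in[n]$. In the $k$-th block of $\tau$ iterations, draw the $u_t$ independently from a law in $\mathcal P$ with mean $\epsilon_kb_k$.

The iterates of this block are chosen without information about $\epsilon_k$, so $\mathbb E\langle u_t,x_t\rangle=0$. Jensen's inequality, conditionally on the signs, gives

$$\mathbb ER_T=\mathbb Eh(z_T)\ge\tau\,\mathbb Eh\Big(\sum_k\epsilon_kb_k\Big).$$

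Take the supremum over the $b_k$. $\square$

*Proof of Theorem 4.* (i) Run TWINDA on each factor and output the average iterate. The regret on $\mathcal X^m$ is the average of the $m$ regrets, so Theorem 3 applies.

(ii) We use the maximum-of-affine-functions construction of Nemirovski [10] (see also [4]), with directions supplied by a martingale. Assume $\mathcal R_n(\mathcal M)>0$, and let $N=n+1$. Choose $b_i=b_i(\epsilon_1,\dots,\epsilon_{i-1})\in\mathcal M$, and a point $X\in\mathcal X$ depending on all the signs, such that

$$\mathbb E\Big\langle\sum_{i\le N}\epsilon_ib_i,X\Big\rangle\ge\tfrac34\mathcal R_N(\mathcal M).$$

A random time shift equalizes the contributions of the increments. Let $\sigma$ be independent and uniform on $\{1-N,\dots,N-1\}$. For $j\in[N]$, put $U_j=\epsilon_{j+\sigma}b_{j+\sigma}$ if $j+\sigma\in[N]$, and $U_j=0$ otherwise. These are martingale differences for the filtration $\mathcal H_j$ generated by $\sigma$ and $(\epsilon_i)_{i\le j+\sigma}$. For every $j$,

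$$\mathbb E\langle U_j,X\rangle=\frac1{2N-1}\sum_{i\le N}\mathbb E\langle\epsilon_ib_i,X\rangle=:\kappa\ge\frac{\mathcal R_n(\mathcal M)}{4n}.$$

Take $m$ independent copies of this construction. Write $\mathbf U_j=m^{-1}(U_j^1,\dots,U_j^m)$ and $\mathbf X=(X^1,\dots,X^m)$. With $\delta=\kappa/(9N)$, define

$$f(x)=\max_{j\in[N]}\{-\langle\mathbf U_j,x\rangle-3j\delta\}.$$

The oracle finds the least maximizing index $j$. It then samples from an admissible law with mean $-\mathbf U_j$, chosen as a function of $\mathbf U_j$ alone.

Consider an auxiliary run, with the same random seeds, in which the queries of block $k$ are answered using only the indices $j\le k$. Treat the output as a query of block $N$. In this run, a query $x$ of block $k$ is determined by the seeds and the $m$ copies of $\mathcal H_{k-1}$. For $j\ge k$, the quantity $\langle\mathbf U_j,x\rangle$ is then conditionally an average of $m$ independent, centered, uniformly bounded variables.

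By Hoeffding's inequality and a union bound, for large $m$ the following hold together with probability at least $3/4$, for any algorithm:

- $|\langle\mathbf U_j,x\rangle|\le\delta$ for every query $x$ of every block $k$ and every $j\ge k$;
- $\langle\mathbf U_j,\mathbf X\rangle\ge\kappa-\delta$ for every $j$.

On this event, index $k$ strictly beats every later index at each query of block $k$. The real and auxiliary runs therefore coincide. The output $\hat x$ has $f(\hat x)\ge-\delta-3N\delta$, whereas $f(\mathbf X)\le-\kappa-2\delta$. The error is thus at least $2\kappa/3$ on this event. Its expectation is at least $\kappa/2\ge\tau\mathcal R_n(\mathcal M)/(8T)$.

(iii) By (i), (ii) and Theorem 3, it suffices to show that $T\cdot\mathrm{Err}^{(m)}_\tau(T)\ge\mathcal R_T(\mathcal P)/4$ for large $T$. Let $a$ take the values $c_i$ with probabilities $p_i>0$. By (8) below and the central limit theorem,

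$$\frac{\mathcal R_T(\mathcal P)}{\sqrt T}\to w:=\mathbb Eh\Big(\sum_i\sqrt{p_i}\,\gamma^{(i)}c_i\Big).$$

If $w=0$, each $\langle c_i,\cdot\rangle$ is constant on $\mathcal X$ and there is nothing to prove.

Otherwise, draw independent $\theta_i$ with $(1+\theta_i)/2\sim\mathrm{Beta}(Tp_i/2,Tp_i/2)$, and let $f(x)=-\sum_ip_i\theta_i\langle c_i,x\rangle$. The oracle draws $i$ with probability $p_i$, draws a sign $s$ with mean $\theta_i$, and returns $-sc_i$. We also reveal $(i,s)$.

If index $i$ occurs $N_i$ times and its signs sum to $S_i$, the posterior mean of $\theta_i$ is $\hat\theta_i=S_i/(Tp_i+N_i)$. The Bayes error is

$$\mathbb Eh\Big(\sum_ip_i\theta_ic_i\Big)-\mathbb Eh\Big(\sum_ip_i\hat\theta_ic_i\Big).$$

The vectors $(\sqrt{Tp_i}\,\theta_i)_i$ and $(\sqrt{Tp_i}\,\hat\theta_i)_i$ have bounded second moments. They converge in law to $\mathcal N(0,I)$ and $\mathcal N(0,I/2)$, respectively. So $\sqrt T$ times the Bayes error tends to $(1-2^{-1/2})w>w/4$. Independent copies on the $m$ factors give the same Bayes error. $\square$

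## C Proofs for GROUNDHOG

*Proof of Theorem 5.* For convex $\psi$, the sum $\psi(z+sa)+\psi(z-sa)$ is non-decreasing in $|s|$. Therefore

$$(\mathsf P_{\mathrm{Lin}(a)}\psi)(z)=\mathbb E\psi(z+\epsilon a),\qquad\mathcal R_T(\mathrm{Lin}(a))=\mathrm{Rad}_T.\tag{8}$$

Let $x,x'$ attain $D_1$, and put $b=\mathbb E[a\operatorname{sign}\langle a,x-x'\rangle]\in\mathcal M$. Then $h(b)+h(-b)\ge D_1$. Using $b$ in every round, Khintchine's inequality gives

$$\mathcal R_n(\mathcal M)\ge\frac{D_1}2\,\mathbb E\Big|\sum_{k\le n}\epsilon_k\Big|\ge D_1\sqrt{n/8}.$$

The lower bound now follows from Theorem 3.

For the upper bound, let $q(x)=\|x-x_0\|_a^2/(2\eta)$ and $\Psi(z)=\mathbb Eq^*(z+Z)$. Then

$$h-\frac{D_2^2}{2\eta}\le\Psi\le h+4\,\mathrm{Rad}_T.$$

Thus $\Psi=r^*$ for a regularizer $r$ with $\operatorname{osc}(r)\le4\,\mathrm{Rad}_T+D_2^2/(2\eta)$. By (8), $\Psi=\frac1T\sum_{i<T}\mathsf P_{4\mathcal P}^iq^*$. Since $q^*\in\mathcal C$, the computation (5) shows that $r$ is $(4\mathcal P,8\,\mathrm{Rad}_T/T)$-stable.

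For $b\in\mathcal M$, we have $|\langle b,y\rangle|\le\|y\|_a$ for all $y$. If $x$ attains $q^*(z)$, strong convexity of $q$ gives

$$q^*(z\pm4\tau b)\le q^*(z)\pm4\tau\langle b,x\rangle+8\eta\tau^2.$$

Hence $\Delta_q(z,4\tau b)\le16\eta\tau^2$ for every $z$. Averaging over $Z$ gives the same bound for $r$, so we may take $\beta=16\eta\tau$.

Let $\bar x_t$ be the expectation over $Z$ of the point returned in Line 2 of Algorithm 2. It is a subgradient of $\Psi$ at $\hat z_{t-1}$, so it satisfies (3). Theorem 2 bounds the expected regret of $(\bar x_t)$ by

$$14\,\mathrm{Rad}_T+\frac{D_2^2}{2\eta}+16\eta\tau T=14\,\mathrm{Rad}_T+\sqrt{32}\,D_2\sqrt{\tau T}.$$

Finally, $x_t$ averages $n$ conditionally independent points of $\mathcal X$ with mean $\bar x_t$. Therefore

$$\mathbb E\langle g_t,x_t-\bar x_t\rangle\le\mathbb E\|x_t-\bar x_t\|_a\le D_2/\sqrt n.$$

Summing over $t$ adds $D_2\sqrt{\tau T}$, and $\sqrt{32}+1<7$. $\square$

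## D Proofs for sparse data

*Proof of Theorem 6.* **Lower bound.** Fix $x^1,\dots,x^M$ attaining $\omega_M$, and let $\bar x$ be their mean. For each $c$, let $i(c)$ maximize $|\langle c,x^i-\bar x\rangle|$, and let $s(c)$ be the corresponding sign. Put

$$b_i=\int_{\{i(c)=i\}}s(c)\,c\,d\mu(c).$$

Every signed sum of the $b_i$ lies in $\mathcal M$, and $\sum_i\langle b_i,x^i-\bar x\rangle\ge M\omega_M/2$.

Let $S_1,\dots,S_M$ be independent $n$-step simple random walks. Using independent signs in every round gives $\mathcal R_n(\mathcal M)\ge\mathbb Eh(\sum_iS_ib_i)$. Let $J$ maximize $S_i$, with uniform tie-breaking, and put $L=\mathbb E\max_iS_i$. By symmetry and $\mathbb ES_i=0$,

$$\mathbb E[S_i\mathbb I\{J=i\}]=\frac LM,\qquad\mathbb E[S_i\mathbb I\{J=i'\}]=-\frac L{M(M-1)}\quad(i'\ne i).$$

Thus $\mathbb E[S_ix^J]=\frac L{M-1}(x^i-\bar x)$, and

$$\mathcal R_n(\mathcal M)\ge\sum_i\langle b_i,\mathbb E[S_ix^J]\rangle\ge L\,\omega_M/2.$$

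The standard estimate $L\gtrsim\sqrt{n\log M}$ for $2\le M\le2^n$ (see, e.g., [11]) completes the lower bound.

**Upper bound.** Fix a strategy $b_t=\int s_t(c)\,c\,d\mu$, where $s_t$ depends on the earlier signs. Let $X$ attain $h(\sum_t\epsilon_tb_t)$. Put

$$Y(c)=\sum_t\epsilon_ts_t(c),\qquad Z(c)=|\langle c,X-\mathbb EX\rangle|.$$

Since $\mathbb EY(c)=0$,

$$\mathbb Eh\Big(\sum_t\epsilon_tb_t\Big)\le\int\mathbb E\big[|Y(c)|\,Z(c)\big]\,d\mu(c).\tag{9}$$

We claim that any events $E(c)$ with $\mathbb P(E(c))\le1/M$ satisfy

$$\int\mathbb E\big[Z(c)\,\mathbb I\{E(c)\}\big]\,d\mu(c)\le e\,\omega_M.\tag{10}$$

Take $M$ independent copies of the experiment. Considering the cases in which exactly one of the first $M-1$ copies of $E(c)$ occurs, we obtain

$$\mathbb E\max_{i<M}Z^i(c)\ge(M-1)\Big(1-\frac1M\Big)^{M-2}\mathbb E[Z(c)\mathbb I\{E(c)\}]\ge\frac Me\,\mathbb E[Z(c)\mathbb I\{E(c)\}].$$

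By Jensen's inequality, the left side is at most $\mathbb E\max_{i<M}|\langle c,X^i-X^M\rangle|$. The integral of this quantity is at most $M\omega_M$, which proves (10). The same use of Jensen's inequality gives $\int\mathbb EZ\,d\mu\le2\omega_2$.

Let $M_i=2^{2^i}$ and $y_i=\sqrt{2n\log(2M_i)}$. Azuma's inequality gives $\mathbb P(|Y(c)|>y_i)\le1/M_i$. Since $|Y(c)|\le n$, this event is empty when $M_i>2^n$. Substitute

$$|Y|\le y_0+\sum_{i\ge0}y_{i+1}\mathbb I\{|Y|>y_i\}$$

into (9) and apply (10). This yields

$$\mathcal R_n(\mathcal M)\lesssim\sqrt n\sum_{i:\,M_i\le2^n}\omega_{M_i}\sqrt{\log M_i}.\tag{11}$$

Bounding a range by $\sum_i|\langle c,x^i-x^1\rangle|$ shows that $\omega_M\le D_1$. We also have $\omega_M\le dD_1/M$. To see this, take an Auerbach basis $(\psi_k)$ of the space of linear functions in $L_1(\mu)$. It consists of at most $d$ unit vectors whose coordinate functionals have norm one. Hence, for $x,x'\in\mathcal X$,

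$$|\langle c,x-x'\rangle|\le D_1\sum_k|\psi_k(c)|\quad\text{for }\mu\text{-almost every }c.$$

The terms of (11) with $M_i>d^2$ therefore sum to $O(D_1)=O(\Lambda_n)$. There are $O(\log\log(16d))$ other terms, each at most $\Lambda_n$. Their sum is also $O(D_1\sqrt{\log(2d)})$, because $\sqrt{\log M_i}$ grows geometrically. $\square$

*Proof of Theorem 7.* Let $v^{(j)}=(\mathbb E(a^{(j)})^2)^{1/2}$. In a non-trivial model, $W(v)>0$. The adversary may give each coordinate of $a$ an independent sign. The central limit theorem then yields

$$\liminf_T\mathcal R_T(\mathcal P)/\sqrt T\ge W(v).$$

By Cauchy–Schwarz, $\mathbb Ea\le\sqrt p\,v$. Therefore

$$\limsup_n\frac{\tau\mathcal R_n(\mathcal M)}{\sqrt{n\tau}}\le\sqrt{p\tau}\,A(v).$$

Theorem 3 and $V_1(T)\ge\mathcal R_T(\mathcal P)$ give the upper bound.

For the converse, fix $v$ with $W(v)>0$. Let $a=v^{(j)}e_j$ with probability $p$ for each $j$, and $a=0$ otherwise. Then $\mathrm{Sp}(a)=\mathrm{Lin}(a)$ and $\mathcal M=p[-v,v]$. By (8), $\mathcal R_T(\mathcal P)/\sqrt T\to\sqrt p\,W(v)$. Theorems 1 and 3 imply

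$$\pi_\tau\ge\frac{p\sqrt\tau\,A(v)}{3\sqrt p\,W(v)}.$$

Take the supremum over $v$, and note that $V_\tau\ge V_1$. $\square$

*Proof of Proposition 1.* Independent coordinate signs and the central limit theorem give $A(v)\ge W(v)$. Theorem 6 and the orthogonality of martingale increments give

$$\operatorname{diam}_1(v\odot\mathcal X)\lesssim A(v)\le\sqrt d\,\operatorname{diam}_2(v\odot\mathcal X).\tag{12}$$

Comparing two points of $\mathcal X$ gives $W(v)\ge\operatorname{diam}_2(v\odot\mathcal X)/\sqrt{2\pi}$. Hence $1\le\rho\lesssim\sqrt d$.

(i) Since $A$ is monotone and $W$ is continuous, we may assume $v>0$. As in [1], consider the Gaussian smoothing $\Psi(z)=\mathbb Eh(z+\lambda v\odot\gamma)$, which satisfies $\Psi\ge h$.

The gradient of $h$ is constant inside the normal cone of each vertex. Two such cones share a wall exactly when their vertices are joined by an edge vector $e$. The wall is orthogonal to $e$, and the gradient jumps by $e$ across it. The distributional Hessian of $h$ is therefore a sum of the matrices $ee^\top$ times non-negative measures. After smoothing,

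$$\nabla^2\Psi(z)=\sum_e\theta_e(z)\,ee^\top,\qquad\theta_e(z)\ge0.$$

For $|b|\le v$, Cauchy–Schwarz gives $\langle b,e\rangle^2\le k\sum_j(v^{(j)}e^{(j)})^2$. Gaussian integration by parts now yields

$$b^\top\nabla^2\Psi(z)\,b\le k\sum_j(v^{(j)})^2\partial_{jj}\Psi(z)=\frac k\lambda\,\mathbb E\langle v\odot\gamma,\nabla h(z+\lambda v\odot\gamma)\rangle\le\frac{kW(v)}\lambda.$$

Thus $\mathcal R_n([-v,v])\le\lambda W(v)+nkW(v)/(2\lambda)$. Choose $\lambda=\sqrt{nk/2}$.

(ii) For any sign-invariant set, Jensen's inequality gives

$$W(v)=\mathbb Eh(v\odot|\gamma|)\ge\sqrt{2/\pi}\,h(v).$$

For the Euclidean ball, $A(v)\le\|v\|_2=h(v)$.

(iii) For a sign-invariant set, $\operatorname{diam}_1(v\odot\mathcal X)=2h(v)$. The upper bound follows from the last display and Theorem 6.

For sharpness, take $M=2^k$ groups of $k$ coordinates, and let $\mathcal X=\{x:\sum_i\|x_{(i)}\|_\infty\le1\}$. Gaussian concentration gives $W(\mathbf 1)=\mathbb E\max_i\|\gamma_{(i)}\|_1\asymp k$. For $\mathcal M=[-\mathbf 1,\mathbf 1]$, the indicator vectors of the groups show that $\omega_M\ge k$, while $D_1=2k$. Theorem 6 gives $A(\mathbf 1)\asymp k^{3/2}$, and $k\asymp\log d$.

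(iv) In the model of Table 1, the serial regret is of order $\sqrt{T/d}\,W(\mathbf 1)$ for large $T$. By Theorem 3,

$$\pi_\tau\asymp1+\sqrt{\tau/d}\;\frac{A(\mathbf 1)}{W(\mathbf 1)}.$$

The speed-up therefore stops at $\tau\asymp d\,(W(\mathbf 1)/A(\mathbf 1))^2$.

For the cube, the ball and the simplex, parts (i) and (ii) give $A(\mathbf 1)\asymp W(\mathbf 1)$. Their widths $W(\mathbf 1)$ have orders $d$, $\sqrt d$ and $\sqrt{\log d}$. The $\ell_{1,\infty}$ ball was treated in (iii).

For the nuclear-norm ball, $W(\mathbf 1)$ is the expected operator norm of a $\sqrt d\times\sqrt d$ Gaussian matrix, which has order $d^{1/4}$. The $\ell_1$ and $\ell_2$ diameters are $2\sqrt d$ and $2$, so (12) gives $A(\mathbf 1)\asymp\sqrt d$.

For monotone vectors, $W(\mathbf 1)$ is the expected maximum of a $d$-step Gaussian random walk, which has order $\sqrt d$. The two diameters are $d$ and $\sqrt d$, so (12) gives $A(\mathbf 1)\asymp d$. $\square$
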